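# Stochastic 0–1 linear programming with higher order moments: polynomial-size approximations for nondegenerate independent components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 0–1 linear programs whose rows $\mathbf a_j$ are random, are known through their joint moments up to order $k$, and may be violated with prescribed worst-case probabilities. Wagner gave semidefinite programs, of unspecified size, that converge to the value of a variant using only the moments of the scalars $\mathbf a_j'\mathbf x$. We formulate this variant exactly for all valid data. It agrees with the original problem for $k=2,3$, but can differ from it for $k=4$.

Our main result concerns the original problem. Suppose each row has the moments of an injective affine image of independent variables whose marginal moments are uniformly bounded and nondegenerate. For fixed $k$ and $\varepsilon$, a deterministic 0–1 linear program of polynomial size then represents the problem to within $\varepsilon$ in the violation probabilities. For unrestricted moments and $k\ge4$, no such formulation can be computed in polynomial time unless $\exists\mathbb R=\forall\mathbb R$.

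*Keywords:* Stochastic integer programming; Chance constraints; Moment problems; Semidefinite programming.

## 1. Introduction

Fix an integer $k\ge2$. Write $\tilde{\boldsymbol\xi}\sim\boldsymbol\xi$ when two random vectors have the same finite moments up to order $k$. We are given a cost vector $\mathbf c$, thresholds $b_j$, levels $p_j\in(0,1)$, and the moments up to order $k$ of random vectors $\mathbf a_1,\dots,\mathbf a_m$ in $\mathbb R^n$. The problem of interest is

$$
\mathscr{MP}:\quad \min_{\mathbf x\in\{0,1\}^n}\{\mathbf c'\mathbf x:\varphi_j(\mathbf x)\le p_j,\ j=1,\dots,m\},\qquad
\varphi_j(\mathbf x)=\sup_{\tilde{\mathbf a}\sim\mathbf a_j}\mathbb P[\tilde{\mathbf a}'\mathbf x\ge b_j].
$$

Its value is $Z_{\mathscr{MP}}$, which is $+\infty$ if there is no feasible point. We write $Z_{\mathscr{MP}}(\varepsilon)$ for the value when each $p_j$ is replaced by $p_j+\varepsilon$.

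This model was studied by Wagner [20]. His main result (Theorem 3.13 and Corollary 3.14) states that, under compactness and interior-point assumptions, the values of a sequence of semidefinite programs increase to $Z_{\mathscr{MP}}$. It gives no bound on the size needed for a given accuracy.

The proof, in Lemma 3.9 of [20], replaces $\varphi_j$ by the univariate bound

$$
\psi_j(\mathbf x)=\sup_{Y\sim\mathbf a_j'\mathbf x}\mathbb P[Y\ge b_j]\ \ge\ \varphi_j(\mathbf x).
$$

Let $\mathscr{PP}$ be the *projected program*, with $\psi_j$ in place of $\varphi_j$. The limit obtained in [20] is its value $Z_{\mathscr{PP}}$, which can exceed $Z_{\mathscr{MP}}$ (Example 2.3). We therefore treat both programs, with emphasis on formulations of polynomial size.

### 1.1. Literature review

For $k=2$ the two bounds agree by the projection property of Popescu [13]. The constraints are then second order conic [6,20], and Zhang et al. [21] develop algorithms for the binary case.

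For higher orders, Bertsimas and Popescu [2] compute univariate bounds by semidefinite programming and prove NP-hardness results for multivariate bounds. The survey [9, Section 2.1.6] describes the general approach through sum-of-squares hierarchies. These have been developed for distributionally robust optimization [11] and for unbounded supports [7]. Optimal convergence rates on compact sets were announced in [3], with constants that may depend on the dimension. These results do not give polynomial size in $n$ at a fixed accuracy.

Benjamini et al. [1] apply the univariate moment problem to majorities of $k$-wise independent bits. Diakonikolas et al. [5] show that $k$-wise independent unbiased bits nearly determine the probability of a halfspace. Their error vanishes as $k\to\infty$, whereas we fix $k$ and approximate the worst case itself.

We borrow several techniques. The separation of large and small weights is Servedio's critical index argument [16], which De [4] applied to stochastic knapsack problems with known distributions. The use of hypercontractivity to correct approximately matching moments appears, for bits, in O'Donnell and Zhao [12]. We also use a polynomial version of Stein's kernel [18].

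### 1.2. Contributions

We first strengthen the result established in [20]. With no compactness or interior-point assumption, $\mathscr{PP}$ has an exact mixed-binary semidefinite formulation, of polynomial size for fixed $k$. It also has a semidefinite hierarchy that is exact at level $n$ (Theorem 3.1). For $k=2,3$ these statements hold for $\mathscr{MP}$.

Our main contribution concerns $\mathscr{MP}$ for arbitrary fixed $k$, when the moments are those of uniformly nondegenerate independent components (Assumption 3.7). The worst case is still taken over all joint laws with these moments.

- Retaining $\mathbf a_j'\mathbf x$ and at most $h$ components determines $\varphi_j(\mathbf x)$ within a factor $1+O(\sqrt{\log h/h})$, uniformly in $n$, $\mathbf x$ and $b_j$ (Theorem 3.6).
- For fixed $\varepsilon$, there is a 0–1 linear program of polynomial size with value between $Z_{\mathscr{MP}}(\varepsilon)$ and $Z_{\mathscr{MP}}$. The exponent of the polynomial does not depend on $\varepsilon$ (Theorem 3.9).
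- An ordinary linear program of polynomial size achieves the same bounds if, in addition, $m$ is fixed, the components are the individual coefficients, and the means are polynomially bounded integers (Corollary 3.10).

To our knowledge, these are the first polynomial-size approximations of arbitrary accuracy for this class of moment data with $k\ge4$. Theorem 4.1 shows that some restriction on the data is necessary, unless $\exists\mathbb R=\forall\mathbb R$.

*Outline:* Section 2 settles $k=2,3$. Section 3 contains the formulations for general $k$, and Section 4 the hardness result. We drop the index $j$ when discussing one row.

## 2. Lower order moment knowledge

Let $\mathcal P$ be the cone of nonnegative polynomials of degree at most $k$ on the ambient space. Call $\boldsymbol\xi$ *interior* if $\mathbb Ef(\boldsymbol\xi)>0$ for every $f\in\mathcal P\setminus\{0\}$. For background on the next lemma, see [15].

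**Lemma 2.1.** *Let $\boldsymbol\xi$ be interior, let $H$ be a closed halfspace, and put $\varphi=\sup_{\tilde{\boldsymbol\xi}\sim\boldsymbol\xi}\mathbb P[\tilde{\boldsymbol\xi}\in H]$.*

(a) *A linear functional on polynomials of degree at most $k$ that is positive on $\mathcal P\setminus\{0\}$ lies in the interior of the cone of functionals given by finitely supported measures.*

(b) (Isii [8]) $\varphi=\min\{\mathbb Ef(\boldsymbol\xi):\deg f\le k,\ f\ge1_H\}$.

(c) *If $\boldsymbol\chi$ has finite moments of order $k$ and $\mathbb Ef(\boldsymbol\chi)\le(1+\delta)\mathbb Ef(\boldsymbol\xi)$ on $\mathcal P$, then $\mathbb P[\boldsymbol\chi\in H]\le(1+\delta)\varphi$.*

**Proof.** The cone in (a) has dual $\mathcal P$, so the functional is interior to its closure. A finite-dimensional convex set has the same interior as its closure, which proves (a).

Part (b) is strong duality at an interior moment vector. The minimum is attained because $\{f\in\mathcal P:\mathbb Ef(\boldsymbol\xi)\le1\}$ is compact.

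For (c), take $\delta_1>\delta$. By (a), the functional $\mathbb Ef(\boldsymbol\xi)-\mathbb Ef(\boldsymbol\chi)/(1+\delta_1)$ is given by a measure. Adding $1/(1+\delta_1)$ times the law of $\boldsymbol\chi$ produces a law with the moments of $\boldsymbol\xi$. Now let $\delta_1\downarrow\delta$. □

**Theorem 2.2.** *Let $k\in\{2,3\}$, let $\mathbf a$ have mean $\boldsymbol\mu$ and covariance $\boldsymbol\Gamma$, and put $v=\mathbf x'\boldsymbol\Gamma\mathbf x$. If $v>0$, then*

$$
\varphi(\mathbf x)=\psi(\mathbf x)=\frac{v}{v+(b-\boldsymbol\mu'\mathbf x)_+^2}.
$$

*If $v=0$, both bounds equal the indicator of $\boldsymbol\mu'\mathbf x\ge b$.*

**Proof.** The case $v=0$ is immediate. For $v>0$, Cantelli's inequality bounds $\psi$ by the displayed ratio. The ratio is attained or approached by two-point variables $Y$ with mean $\boldsymbol\mu'\mathbf x$ and variance $v$. Take such a $Y$ independent of $\mathbf a$, and set

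$$
\boldsymbol\chi=\mathbf a+(Y-\mathbf a'\mathbf x)\boldsymbol\Gamma\mathbf x/v.
$$

Then $\boldsymbol\chi'\mathbf x=Y$, and $\boldsymbol\chi$ has mean $\boldsymbol\mu$ and covariance $\boldsymbol\Gamma$. Work in the affine space $\boldsymbol\mu+\operatorname{range}\boldsymbol\Gamma$. Every member of $\mathcal P$ is a sum of squares of affine functions. Hence $\mathbf a$ is interior there, and Lemma 2.1(c) applies with $\delta=0$. □

**Example 2.3.** Let $k=4$ and let $t$ be uniform on $\{0,1,2\}$. Take $\mathbf a=(t-3,\,t^2-100)$, $b=0$, $p=1/100$ and $\mathbf c=(0,1)$. The point $\mathbf x=\mathbf 0$ is infeasible for both programs. For the other three binary points, $\mathbf a'\mathbf x$ is interior.

The three values of $\mathbf a$ are not collinear, so they form the common zero set of some quadratics. The squares of these quadratics have mean zero. Thus every $\tilde{\mathbf a}\sim\mathbf a$ is supported on the same three points. It follows that $\varphi(\mathbf x)=0$ for $\mathbf x\ne\mathbf 0$, and $Z_{\mathscr{MP}}=0$.

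The $3\times3$ Hankel moment matrix $\mathbf H$ of $t-1$ satisfies $\mathbf v'\mathbf H^{-1}\mathbf v=57$ for $\mathbf v=(1,2,4)$. Hence $\mathbf H-\mathbf v\mathbf v'/60\succ0$, and Lemma 2.1(a) gives $\psi(1,0)\ge1/60>p$. Cantelli's inequality gives $\psi(0,1)<p$. Therefore $Z_{\mathscr{PP}}=1$.

## 3. Higher order moment knowledge

### 3.1. Exact formulations for $\mathscr{PP}$

**Theorem 3.1.** *For every $k\ge2$ and all moment data realized by random vectors, the following hold.*

(a) *$\mathscr{PP}$ is equivalent to a mixed-binary semidefinite program whose only binary variables are $\mathbf x$. It has $O(mkn^k)$ semidefinite blocks, each of order at most $k/2+1$.*

(b) *There are semidefinite programs of size $m(2n+1)^{O(d+k)}$ whose values satisfy $Z(0)\le Z(1)\le\dots\le Z(n)=Z_{\mathscr{PP}}$.*

**Proof.** We first show that, for every $\mathbf x$,

$$
\psi(\mathbf x)=\min\{\mathbb Ef(\mathbf a'\mathbf x):\deg f\le k,\ f\ge1_{[b,\infty)}\}.\tag{1}
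$$

If $\mathbf a'\mathbf x$ is interior, this is Lemma 2.1(b). Otherwise, every $Y\sim\mathbf a'\mathbf x$ is supported on the at most $\lfloor k/2\rfloor$ zeros of one nonzero member of $\mathcal P$. Given any $l$ distinct points including $b$, the Markov–Stieltjes construction [19, Section 3.411] provides a polynomial of degree at most $2l-2$ that majorizes $1_{[b,\infty)}$ and equals it at those points. Applying it to the zeros together with $b$ proves (1).

Let $\mathcal K$ be the cone of pairs $(f,t)$ with $\deg f\le k$, $t\ge0$ and $f\ge t1_{[b,\infty)}$. The last condition means that $f=s_0$ and $f-t=s_1+(z-b)s_2$, for sums of squares of degrees at most $k$, $k$ and $k-1$. Thus $\mathcal K$ is described by three semidefinite blocks. For binary $\mathbf x$, write

$$
\mathbb Ef(\mathbf a'\mathbf x)=\sum_{|S|\le k}x^S\ell_S(f),\qquad x^S=\prod_{i\in S}x_i,
$$

where each $\ell_S$ is a linear functional determined by the data.

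(a) Impose $(f,1)\in\mathcal K$, $u\ge0$, $\sum_Sv_S\le p$, and

$$
v_S^2\le ux_i\quad(i\in S),\qquad (v_S-\ell_S(f))^2\le u\sum_{i\in S}(1-x_i).
$$

These are $2\times2$ semidefinite constraints, of the kind used for disjunctions in [10]. For binary $\mathbf x$, they hold for some $u$ exactly when $v_S=x^S\ell_S(f)$ for all $S$. Repeat this for each row and use (1).

(b) We adapt the Sherali–Adams construction [17], computing modulo $x_i^2=x_i$. The variables are linear maps $\mathcal L,\mathcal L_1,\dots,\mathcal L_m$ on polynomials in $\mathbf x$ of degree at most $d+k$. The map $\mathcal L$ is real-valued, and the others take values in univariate polynomials of degree at most $k$. Minimize $\mathcal L(\mathbf c'\mathbf x)$ subject to $\mathcal L(1)=1$ and, for all $j$ and all products $e=x^I\prod_{i\in J}(1-x_i)$ with $I\cap J=\emptyset$,

$$
\begin{aligned}
&(\mathcal L_j(e),\mathcal L(e))\in\mathcal K_j&&\text{if }|I|+|J|\le d+k,\\
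&\textstyle\sum_S\ell_{j,S}(\mathcal L_j(ex^S))\le p_j\mathcal L(e)&&\text{if }|I|+|J|\le d.
\end{aligned}
$$

The values increase with $d$. A feasible $\mathbf x$ with majorants $f_j$ gives the solution $\mathcal L(e)=e(\mathbf x)$, $\mathcal L_j(e)=e(\mathbf x)f_j$. So $Z(d)\le Z_{\mathscr{PP}}$.

For $d=n$, let $e_{\mathbf x}$ be the indicator of a binary point and put $t_{\mathbf x}=\mathcal L(e_{\mathbf x})$. These numbers are nonnegative and sum to one. If $t_{\mathbf x}>0$, the majorants $\mathcal L_j(e_{\mathbf x})/t_{\mathbf x}$ certify that $\mathbf x$ is feasible. The objective is therefore an average of feasible costs. □

### 3.2. Nonnegative polynomials of independent variables

**Definition 3.2.** A real random variable with moments $m_r$ is *$\beta$-regular* if $m_1=0$, $|m_r|\le\beta$ for $r\le k$, and $[m_{r+s}]_{0\le r,s\le\lfloor k/2\rfloor}\succeq\beta^{-1}\mathbf I$.

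Every centered variable with $k$ finite moments and more than $k/2$ support points is $\beta$-regular for some $\beta$.

In Sections 3.2 and 3.3, $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)$ has independent $\beta$-regular coordinates of variance one. The letter $C$ denotes constants that depend only on $k$ and $\beta$, and never on $N$.

Only the moments matter, so we may choose convenient laws. We take each $\zeta_i$ to be supported in $[-C,C]$, with a law that dominates $C^{-1}$ times Lebesgue measure on $[-1,1]$. This is possible for the following reason. A $\beta$-regular moment vector is interior, and remains so after subtracting a small multiple of the Lebesgue moments. By Lemma 2.1(a), the difference lies inside a simplex of moment vectors of finitely supported measures. One constant therefore serves a whole neighborhood, and the set of $\beta$-regular moment vectors is compact.

With this choice, a polynomial in $\zeta_i$ of degree at most $k$ and of unit $L^2$ norm has coefficients bounded by $C$. Its values on the support are also bounded by $C$.

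**Lemma 3.3.** *For every $f\in\mathcal P$,*

$$
\sum_{|\alpha|\le k}\big(\mathbb E\,\partial^\alpha f(\boldsymbol\zeta)\big)^2\le C\,\big(\mathbb Ef(\boldsymbol\zeta)\big)^2 .
$$

**Proof.** Let $P_{i,0},\dots,P_{i,k}$ be the orthonormal polynomials of $\zeta_i$. Expand $f=\sum_{|\gamma|\le k}\hat f_\gamma P_\gamma$, where $P_\gamma=\prod_iP_{i,\gamma_i}$. The number $\mathbb E\partial^\alpha P_\gamma$ is bounded by $C$, and it vanishes unless $\alpha$ and $\gamma$ have the same support. These numbers thus form a block diagonal matrix with blocks of bounded size. The left side is consequently at most $C\|f\|_{L^2}^2$.

It remains to bound $\|f\|_{L^2}$, which we do by the usual induction for Bonami's inequality. Write $f=f_0+\Delta$, where $\Delta=\sum_{r=1}^kP_{N,r}f_r$ and the $f_r$ do not involve $\zeta_N$. Since $\mathbb Ef_0^3\Delta=0$,

$$
\mathbb Ef^4\le\mathbb E\big(f_0^4+8f_0^2\Delta^2+3\Delta^4\big)\le\big(\|f_0\|_{L^4}^2+4\|\Delta\|_{L^4}^2\big)^2 .
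$$

Also $4\|\Delta\|_{L^4}^2\le B\sum_{r\ge1}\|f_r\|_{L^4}^2$ for some $B=B(k,\beta)\ge1$. Induction on $N$ gives

$$
\|f\|_{L^4}^2\le\sum_\gamma B^{|\operatorname{supp}\gamma|}\hat f_\gamma^2\le B^k\|f\|_{L^2}^2.
$$

Hölder's inequality $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$ now yields $\|f\|_{L^2}\le B^k\,\mathbb Ef$. □

We compare moments through generating functions. Let $M_{\boldsymbol\chi}(\boldsymbol\theta)=\mathbb Ee^{\boldsymbol\theta'\boldsymbol\chi}$, regarded as a formal series in which monomials of degree above $k$ are set to zero. Below we adjoin two variables $\omega,\eta$ with $\omega^{k+1}=\eta^{k+1}=0$.

For such series, $\|\cdot\|$ is the Euclidean norm of the coefficients. A surviving monomial has at most $2^{3k}$ ordered factorizations into two monomials. By Cauchy–Schwarz,

$$
\|FG\|\le2^{3k/2}\|F\|\|G\|.\tag{2}
$$

In particular, the exponential is Lipschitz on bounded sets, uniformly in $N$.

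**Lemma 3.4.** *Let $\boldsymbol\chi$ have finite moments of order $k$, and suppose $\|M_{\boldsymbol\chi}/M_{\boldsymbol\zeta}-1\|\le\delta$. Then, for every closed halfspace $H$,*

$$
\mathbb P[\boldsymbol\chi\in H]\le(1+C\delta)\sup_{\tilde{\boldsymbol\zeta}\sim\boldsymbol\zeta}\mathbb P[\tilde{\boldsymbol\zeta}\in H].
$$

**Proof.** Write $M_{\boldsymbol\chi}=M_{\boldsymbol\zeta}\sum_\alpha\Lambda_\alpha\boldsymbol\theta^\alpha$. Comparing coefficients gives $\mathbb Ef(\boldsymbol\chi)=\sum_\alpha\Lambda_\alpha\mathbb E\partial^\alpha f(\boldsymbol\zeta)$ whenever $\deg f\le k$. By Lemma 3.3 and Cauchy–Schwarz, $\mathbb Ef(\boldsymbol\chi)\le(1+C\delta)\mathbb Ef(\boldsymbol\zeta)$ on $\mathcal P$. The law of $\boldsymbol\zeta$ dominates a multiple of Lebesgue measure on a cube, so $\boldsymbol\zeta$ is interior. Apply Lemma 2.1(c). □

### 3.3. A dimension-free projection theorem

The next lemma is the key step. It constructs a random line, parametrized by the value of a given linear form, along which that form can be resampled with little change in the joint moments.

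**Lemma 3.5.** *Let $\mathbf u$ be a unit vector. There are bounded random vectors $\mathbf R,\mathbf V$ with $\mathbf u'\mathbf R=0$ and $\mathbf u'\mathbf V=1$ that have the following property. If $\boldsymbol\zeta^*$ is a copy of $\boldsymbol\zeta$ independent of $(\mathbf R,\mathbf V)$, then $\boldsymbol\chi=\mathbf R+(\mathbf u'\boldsymbol\zeta^*)\mathbf V$ satisfies*

$$
\|M_{\boldsymbol\chi}/M_{\boldsymbol\zeta}-1\|\le C\|\mathbf u\|_4^2 .
$$

**Proof.** Write $\dot g$ for the derivative of a univariate polynomial $g$. Since $\mathbb E\zeta_i=0$, the map $\dot g\mapsto\mathbb E[\zeta_ig(\zeta_i)]$ is a well-defined functional on polynomials of degree below $k$. Its $L^2$ norm is at most $C$. Hence there is a polynomial $s_i=s_i(\zeta_i)$, with $|s_i|\le C$ on the support, such that

$$
\mathbb E[s_i\,\dot g(\zeta_i)]=\mathbb E[\zeta_i\,g(\zeta_i)],\qquad \deg g\le k.\tag{3}
$$

In particular $\mathbb Es_i=1$. Define

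$$
V_i=u_i\Big(s_i-\sum_lu_l^2(s_l-1)\Big),\qquad \mathbf R=\boldsymbol\zeta-(\mathbf u'\boldsymbol\zeta)\mathbf V.
$$

Then $\mathbf u'\mathbf V=1$ and $\mathbf u'\mathbf R=0$. Moreover, $\boldsymbol\chi=\boldsymbol\zeta+X\mathbf V$ with $X=\mathbf u'(\boldsymbol\zeta^*-\boldsymbol\zeta)$.

Let $\mathcal T(F)=\sum_{r=0}^kr!\,[\omega^r\eta^r]F$, where the brackets extract a coefficient. This linear map has norm at most $C$ and commutes with multiplication by series in $\boldsymbol\theta$. Expanding the exponential shows that

$$
M_{\boldsymbol\chi}=\mathcal T\big(\mathbb E\exp(\boldsymbol\theta'\boldsymbol\zeta+\omega X+\eta\,\boldsymbol\theta'\mathbf V)\big).
$$

Put $\bar\theta=\mathbf u'\boldsymbol\theta$. The exponent is a sum of independent terms, one for each $i$. Therefore

$$
M_{\boldsymbol\chi}/M_{\boldsymbol\zeta}=\mathcal T\Big(\exp\sum_iG_i(u_i)\Big),\tag{4}
$$

where

$$
G_i(t)=\log\mathbb E\exp\Big(\theta_i\zeta_i+\omega t(\zeta_i^*-\zeta_i)+\eta t\theta_is_i-\eta t^2\bar\theta(s_i-1)\Big)-\log\mathbb Ee^{\theta_i\zeta_i}.
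$$

Temporarily treat $\bar\theta$ as a separate variable of degree one. Then $G_i$ is a polynomial in $t,\theta_i,\bar\theta,\omega,\eta$ whose degree and coefficients are bounded by $C$. We need three facts about its expansion in $t$.

- The coefficient of $t^0$ is zero.
- By (3), $\theta_i\mathbb E[s_ie^{\theta_i\zeta_i}]=\mathbb E[\zeta_ie^{\theta_i\zeta_i}]$ up to degree $k$. So the coefficient of $t$ is $(\eta-\omega)D_i$, where $D_i=\mathbb E[\zeta_ie^{\theta_i\zeta_i}]/\mathbb Ee^{\theta_i\zeta_i}$.
- At $\theta_i=0$, the coefficient of $t^2$ is $\frac12\omega^2\operatorname{Var}(\zeta_i^*-\zeta_i)-\eta\bar\theta\,\mathbb E(s_i-1)=\omega^2$.

Every remaining monomial is $t^r\theta_i^q$ times a monomial in $\bar\theta,\omega,\eta$, where either $r\ge2$ and $q\ge1$, or $r\ge3$ and $q=0$. For coefficients $|g_i|\le C$, the respective sums satisfy

$$
\Big\|\sum_ig_iu_i^r\theta_i^q\Big\|\le C\Big(\sum_iu_i^4\Big)^{1/2},\qquad
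\Big|\sum_ig_iu_i^r\Big|\le C\sum_i|u_i|^3\le C\Big(\sum_iu_i^4\Big)^{1/2}.
$$

Since $\|\bar\theta\|=1$, inequality (2) gives

$$
\sum_iG_i(u_i)=\omega^2+(\eta-\omega)D+E,\qquad D=\sum_iu_iD_i,\qquad\|E\|\le C\|\mathbf u\|_4^2 .
$$

Each $D_i$ involves only $\theta_i$ and has no constant term. Hence $\|D\|\le C$ and $D^{k+1}=0$. Since $\|\mathbf u\|_4\le1$, deleting $E$ changes (4) by at most $C\|\mathbf u\|_4^2$ in norm. What remains is

$$
\mathcal T\big(e^{\omega^2-\omega D}e^{\eta D}\big)=\sum_{r=0}^kD^r\,[\omega^r]e^{\omega^2-\omega D}=e^{D^2-D^2}=1.\qquad\square
$$

For a unit vector $\mathbf w$, a threshold $t\in\mathbb R$ and $T\subseteq\{1,\dots,N\}$, define

$$
\varphi=\sup_{\tilde{\boldsymbol\zeta}\sim\boldsymbol\zeta}\mathbb P[\mathbf w'\tilde{\boldsymbol\zeta}\ge t],\qquad
\varphi_T=\sup_{(\mathbf y,Y)\sim(\boldsymbol\zeta_T,\mathbf w'\boldsymbol\zeta)}\mathbb P[Y\ge t].
$$

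Clearly $\varphi\le\varphi_T$, and $\varphi_\emptyset$ is the univariate bound.

**Theorem 3.6.** *Let $\boldsymbol\zeta$ have independent $\beta$-regular coordinates of variance one. There is $C=C(k,\beta)$ such that the following hold for all $N$, all unit vectors $\mathbf w$ and all $t$.*

(a) $\varphi_\emptyset\le(1+C\|\mathbf w\|_4^2)\,\varphi$.

(b) *For every integer $h\ge2$ there is a set $T$ with $|T|\le h$ and $\|\mathbf w_{T^c}\|_2\ge1/h$ such that*

$$
\varphi_T\le\Big(1+C\sqrt{\log h/h}\Big)\varphi .
$$

**Proof.** Take any $T$ with $\rho=\|\mathbf w_{T^c}\|_2>0$, and put $\mathbf u=\mathbf w_{T^c}/\rho$. Given $(\mathbf y,Y)\sim(\boldsymbol\zeta_T,\mathbf w'\boldsymbol\zeta)$, let $z=(Y-\mathbf w_T'\mathbf y)/\rho$. Take $(\mathbf R,\mathbf V)$ from Lemma 3.5 for $\boldsymbol\zeta_{T^c}$, independent of $(\mathbf y,z)$, and set

$$
\boldsymbol\chi=(\mathbf y,\ \mathbf R+z\mathbf V).
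$$

Then $\mathbf w'\boldsymbol\chi=Y$. Conditionally on $(\mathbf R,\mathbf V)$, the vector $\boldsymbol\chi$ is affine in $(\mathbf y,z)$. Its moments up to order $k$ are therefore unchanged when $(\mathbf y,z)$ is replaced by $(\boldsymbol\zeta^*_T,\mathbf u'\boldsymbol\zeta^*_{T^c})$. After this replacement its two blocks are independent, so Lemmas 3.5 and 3.4 give

$$
\varphi_T\le(1+C\|\mathbf u\|_4^2)\,\varphi .\tag{5}
$$

The case $T=\emptyset$ is (a).

For (b), order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$. Put $\rho_l^2=\sum_{i>l}w_i^2$ and $\tau=\sqrt{2\log h/h}<1$. Let $l\ge0$ be the first index for which $\rho_l\le1/h$ or $|w_{l+1}|\le\tau\rho_l$. At each earlier step, $\rho_i^2$ is multiplied by at most $1-\tau^2$. Since $(1-\tau^2)^h\le h^{-2}$, we have $l\le h$.

If $\rho_l>1/h$, take $T=\{1,\dots,l\}$. Then $\|\mathbf u\|_4^2\le\|\mathbf u\|_\infty\le\tau$, and (5) applies.

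If $\rho_l\le1/h$, then $l\ge1$ and $w_1^2\ge1/(2h)$. Take $T=\{2,\dots,l\}$, so that $\|\mathbf w_{T^c}\|_2\ge|w_1|\ge1/h$. Given $(\mathbf y,Y)$, take $\boldsymbol\zeta$ independent of it. Set $\boldsymbol\chi_T=\mathbf y$ and $\chi_i=\zeta_i$ for $i>l$, and determine $\chi_1$ from $\mathbf w'\boldsymbol\chi=Y$.

As before, we may compute the moments of $\boldsymbol\chi$ with $(\boldsymbol\zeta^*_T,\mathbf w'\boldsymbol\zeta^*)$ in place of $(\mathbf y,Y)$. The first coordinate becomes $\zeta_1^*+\sum_{i>l}\gamma_i(\zeta_i^*-\zeta_i)$, where $\gamma_i=w_i/w_1$ for $i>l$, so that $\|\boldsymbol\gamma\|_2\le\sqrt{2/h}\le1$. With $K_i=\log M_{\zeta_i}$,

$$
\log(M_{\boldsymbol\chi}/M_{\boldsymbol\zeta})=\sum_{i>l}\big[K_i(\gamma_i\theta_1)+K_i(\theta_i-\gamma_i\theta_1)-K_i(\theta_i)\big].
$$

The series $K_i$ has no linear term. Thus the $i$th summand is a bounded combination of terms $(\gamma_i\theta_1)^r\theta_i^q$ with $r,q\ge1$, or with $r\ge2$ and $q=0$. Summing over $i$, these contribute at most $C\|\boldsymbol\gamma\|_2$ and $C\|\boldsymbol\gamma\|_2^2$ in norm, respectively. By (2), $\|M_{\boldsymbol\chi}/M_{\boldsymbol\zeta}-1\|\le C/\sqrt h$, and Lemma 3.4 finishes the proof. □

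### 3.4. A polynomial-size approximation for $\mathscr{MP}$

**Assumption 3.7.** For each $j$, $\mathbf a_j\sim\boldsymbol\mu_j+\mathbf A_j\boldsymbol\zeta_j$, where $\mathbf A_j$ has full column rank and $\boldsymbol\zeta_j$ has independent $\beta$-regular coordinates. The input lists $\mathbf c$, $b_j$, $p_j$, $\boldsymbol\mu_j$, $\mathbf A_j$ and the marginal moments of $\boldsymbol\zeta_j$ as rational numbers. Its total length is $L$.

The assumption allows arbitrary rational means and covariance matrices, and $\mathbf A_j$ need not be well conditioned. Rescaling the components to unit variance replaces $\beta$ by a constant depending on $k$ and $\beta$.

We begin with one row. Since $k\ge2$, every $\tilde{\mathbf a}\sim\mathbf a$ lies almost surely in $\boldsymbol\mu+\operatorname{range}\mathbf A$. By injectivity, it equals $\boldsymbol\mu+\mathbf A\tilde{\boldsymbol\zeta}$ for some $\tilde{\boldsymbol\zeta}\sim\boldsymbol\zeta$. Theorem 3.6 therefore applies to $\varphi(\mathbf x)$.

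Put $W=(\boldsymbol\mu+\mathbf A\boldsymbol\zeta)'\mathbf x-b$. A *selector* is a 0–1 matrix with $h$ rows and at most one nonzero entry in each row.

**Lemma 3.8.** *Let $0<\varepsilon<1$. There are an integer $h$ and a finite set $\mathcal F$ of rational polynomials of degree at most $k$ in $h+1$ variables, both depending only on $k,\beta,\varepsilon$, with the following property. For every row satisfying Assumption 3.7 and every $\mathbf x$,*

$$
\varphi(\mathbf x)\le\mathbb Ef(\boldsymbol\Pi\boldsymbol\zeta,\,W/\lambda)\tag{6}
$$

*for all $f\in\mathcal F$, all selectors $\boldsymbol\Pi$ and all $\lambda>0$. If $\lambda^2\le\mathbb EW^2<4\lambda^2$, then some $f$ and $\boldsymbol\Pi$ make the right side at most $\varphi(\mathbf x)+\varepsilon$.*

**Proof.** Call $f(\mathbf y,z)$ a *majorant* if $\deg f\le k$ and $f\ge1_{\{z\ge0\}}$. Every majorant satisfies (6). Choose $h$ so that the relative error in Theorem 3.6(b) is at most $\varepsilon/2$. In this proof, "bounded" means bounded in terms of $k,\beta,\varepsilon$.

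Suppose $\lambda^2\le\mathbb EW^2<4\lambda^2$. We first find a selector and a majorant with bounded coefficients whose expectation is at most $\varphi(\mathbf x)+\varepsilon/2$. For this step we may rescale the components to unit variance. Let $W$ have mean $e$ and variance $\sigma^2$.

*Case 1: $\sigma^2\le\varepsilon e^2/2$.* If $e>0$, Chebyshev's inequality gives $\varphi(\mathbf x)\ge1-\varepsilon/2$, and we take $f=1$. If $e<0$, take $f=(1-\lambda z/e)^2$. Its coefficients are bounded and its expectation is $\sigma^2/e^2\le\varepsilon/2$.

*Case 2: $\sigma^2>\varepsilon e^2/2$.* Now $|e|/\sigma$ and $\lambda/\sigma$ are bounded. Write $W=e+\sigma\mathbf w'\boldsymbol\zeta$ with $\mathbf w$ a unit vector. Take $T$ from Theorem 3.6(b), and put $\rho=\|\mathbf w_{T^c}\|_2\ge1/h$ and $\mathbf u=\mathbf w_{T^c}/\rho$.

The vector $\boldsymbol\xi=(\boldsymbol\zeta_T,\mathbf u'\boldsymbol\zeta_{T^c})$ is a surjective linear image of $\boldsymbol\zeta$, so it is interior. Lemma 2.1(b) gives $g(\mathbf y,v)\in\mathcal P$ that is at least one wherever $e+\sigma(\mathbf w_T'\mathbf y+\rho v)\ge0$, and that satisfies

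$$
\mathbb Eg(\boldsymbol\xi)=\varphi_T\le\min\{1,\ \varphi(\mathbf x)+\varepsilon/2\}.
$$

Apply Lemma 3.3 to $g(\boldsymbol\xi)$, viewed as a polynomial in $\boldsymbol\zeta$. Differentiation in $v$ is differentiation along the unit vector $\mathbf u$. By (2) and Cauchy–Schwarz, all the numbers $\mathbb E\partial^\alpha g(\boldsymbol\xi)$ are therefore bounded. The cumulants of $\boldsymbol\xi$ up to order $k$ are bounded, and hence so are its moments. Downward induction on the degree now bounds every coefficient of $g$. The substitution

$$
v=\big((\lambda z-e)/\sigma-\mathbf w_T'\mathbf y\big)/\rho
$$

has bounded coefficients and produces the required majorant, with $\boldsymbol\Pi$ selecting $T$.

It remains to pass to a finite set. A majorant is nonnegative, so its degree is at most $2\lfloor k/2\rfloor$. Add $\delta(1+\|\mathbf y\|_2^2+z^2)^{\lfloor k/2\rfloor}$, and round the coefficients of degree at most $2\lfloor k/2\rfloor$ to a rational grid that is sufficiently fine in terms of $\delta,h,k$. The added term dominates the rounding error pointwise, so the result is a majorant.

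The moments of $(\boldsymbol\Pi\boldsymbol\zeta,W/\lambda)$ are bounded, because $|e|,\sigma\le2\lambda$. For a small $\delta=\delta(k,\beta,\varepsilon)$, the expectation thus increases by at most $\varepsilon/2$. Let $\mathcal F$ consist of all majorants on this grid that obey the resulting coefficient bound. □

We can now treat the full problem.

**Theorem 3.9.** *Fix $k\ge2$, $\beta$ and a rational $\varepsilon\in(0,1)$. Under Assumption 3.7, one can construct in time $C(k,\beta,\varepsilon)L^{O(k)}$ a deterministic 0–1 linear program with objective $\mathbf c'\mathbf x$ whose feasible set projects onto a set $\mathcal X$ satisfying*

$$
\{\mathbf x\in\{0,1\}^n:\varphi_j(\mathbf x)\le p_j\ \forall j\}\ \subseteq\ \mathcal X\ \subseteq\ \{\mathbf x\in\{0,1\}^n:\varphi_j(\mathbf x)\le p_j+\varepsilon\ \forall j\}.
$$

*Its value $Z_\varepsilon$ satisfies $Z_{\mathscr{MP}}(\varepsilon)\le Z_\varepsilon\le Z_{\mathscr{MP}}$. For each instance, $Z_\varepsilon=Z_{\mathscr{MP}}$ for all sufficiently small $\varepsilon$.*

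**Proof.** If $\mathbb EW_j^2=0$, then $\varphi_j(\mathbf x)=1$ and $\mathbf x$ is infeasible. For binary $\mathbf x$, the number $\mathbb EW_j^2$ is a rational of length $L^{O(1)}$. Hence there is an explicit set $\mathcal S$ of $L^{O(1)}$ powers of two that contains a scale suitable for Lemma 3.8 whenever $\mathbb EW_j^2>0$.

For each row, introduce a binary selector $\boldsymbol\Pi_j$ and binary variables $q_{j,f,\lambda}$ for $f\in\mathcal F$ and $\lambda\in\mathcal S$. Impose

$$
\sum_{f,\lambda}q_{j,f,\lambda}=1,\qquad
\sum_{f,\lambda}q_{j,f,\lambda}\,\mathbb Ef(\boldsymbol\Pi_j\boldsymbol\zeta_j,\,W_j/\lambda)\le p_j+\varepsilon.\tag{7}
$$

Lemma 3.8 gives both inclusions.

Each expectation in (7) is a polynomial of degree at most $k$ in $(\boldsymbol\Pi_j,\mathbf x)$. It has at most $(hn+n+1)^k$ monomials, and its coefficients are computable from the input within the stated time. Replace each product of $r$ distinct binary variables $v_1,\dots,v_r$ by a new binary variable $v$, with $v\le v_i$ for all $i$ and $v\ge\sum_iv_i-r+1$. This gives a 0–1 linear program of the stated size.

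Finally, each of the finitely many infeasible binary points has $\varphi_j(\mathbf x)>p_j$ for some $j$. All of them are therefore excluded once $\varepsilon$ is small enough. □

Applying the construction with $p_j-\varepsilon$ in place of $p_j$ gives a safe version. Its solutions are feasible for $\mathscr{MP}$, and its value is at most $Z_{\mathscr{MP}}(-\varepsilon)$. In the following case, the integrality constraints can also be removed.

**Corollary 3.10.** *Fix $k,\beta,\varepsilon$ and $m$. In addition to Assumption 3.7, suppose that each $\mathbf A_j$ has at most one nonzero entry in each row and column, and that the means are integers of absolute value at most $U$. In time polynomial in $L$ and $U$, one can construct a linear program whose value lies between $Z_{\mathscr{MP}}(\varepsilon)$ and $Z_{\mathscr{MP}}$.*

**Proof.** Enumerate $(f_j,\boldsymbol\Pi_j,\lambda_j)$ for all rows, together with the entries of $\mathbf x$ attached to the selected components. There are polynomially many choices. For each choice, require $x_i=0$ whenever $\operatorname{Var}a_{ij}>4\lambda_j^2$ for some $j$. Also require $|\boldsymbol\mu_j'\mathbf x-b_j|\le2\lambda_j$ for all $j$. Both requirements hold at the scales specified in Lemma 3.8.

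The joint cumulants of $(\boldsymbol\Pi_j\boldsymbol\zeta_j,W_j/\lambda_j)$ that involve a selected component are now fixed and bounded. The others are the mean of $W_j/\lambda_j$ and the sums

$$
\sum_ix_i\,\kappa_r(a_{ij})/\lambda_j^r,\qquad 2\le r\le k,
$$

where $\kappa_r$ is the $r$th cumulant. Every permitted summand is bounded. The expectation in (6) is a polynomial of degree at most $k$ in these sums, with bounded coefficients. Rounding each summand to a multiple of $\delta n^{-k}$, for a small constant $\delta$, therefore changes it by at most $\varepsilon$.

Build the layered dynamic programming graph that decides $x_1,\dots,x_n$ in turn. Its nodes record the partial sums of the exact means and of the rounded cumulants, and its arcs have costs $c_ix_i$. It has polynomially many nodes. Keep the terminal nodes that satisfy the mean restrictions and whose rounded expectations are at most $p_j+2\varepsilon$.

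Every feasible point of $\mathscr{MP}$ is a path in one of these graphs. Every path to a kept terminal node satisfies $\varphi_j\le p_j+3\varepsilon$ for all $j$. Join the graphs at a common source and sink, take the shortest path linear program, and replace $\varepsilon$ by $\varepsilon/3$ throughout. □

## 4. Computational complexity for unrestricted moments

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial inequalities. Its complement class is $\forall\mathbb R$. We use the following result of Schaefer [14, Lemma 3.9]: it is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the unit ball.

**Theorem 4.1.** *Fix $k\ge4$ and $\delta\in(0,1)$. Given a binary $\mathbf x$ and valid rational moments of one row, it is $\exists\mathbb R$-hard to distinguish $\varphi(\mathbf x)\ge1-\delta$ from $\varphi(\mathbf x)=0$.*

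**Proof.** Adding a coordinate turns Schaefer's problem into the question whether quadratics $g_1,\dots,g_l$ have a common zero on the unit sphere of $\mathbb R^N$. Put

$$
F=\sum_ig_i^2,\qquad Q=\binom{N+4k}{4k},\qquad r=Q\lceil\log(1/\delta)\rceil.
$$

Let $\mathbf z^1,\dots,\mathbf z^r$ be independent and uniform on the sphere. The vector $\mathbf a$ lists their coordinates, all values $g_i(\mathbf z^s)$ and $F(\mathbf z^s)$, the partial products $\prod_{s\le q}F(\mathbf z^s)$, and finally $-\prod_{s\le r}F(\mathbf z^s)$. Let $\mathbf x$ select the last coordinate, and set $b=0$.

A monomial of degree at most $k$ in $\mathbf a$ is a product over $s$ of polynomials of degree at most $4k$ in $\mathbf z^s$. Its expectation is rational and computable in polynomial time.

The sphere equations and the recursive definitions of the other coordinates are equations of degree at most two in $\mathbf a$. Their squared residuals have mean zero, so they hold almost surely for every $\tilde{\mathbf a}\sim\mathbf a$. If $F$ has no zero on the sphere, the last coordinate is therefore negative, and $\varphi(\mathbf x)=0$.

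Suppose instead that $F$ has a zero on the sphere. By Carathéodory's theorem, some law on the sphere with at most $Q$ atoms has the same moments up to order $4k$ as the uniform law. An orthogonal map moves its heaviest atom to the zero and preserves these moments. Drawing the $\mathbf z^s$ independently from the new law preserves the moments of $\mathbf a$ up to order $k$. Hence $\varphi(\mathbf x)\ge1-(1-1/Q)^r\ge1-\delta$. □

**Corollary 4.2.** *Fix $k\ge4$ and $\varepsilon\in(0,1)$. Suppose that, for all valid rational data, one can construct in polynomial time a system of rational polynomial inequalities whose projection $\mathcal X$ satisfies the inclusions of Theorem 3.9. Then $\exists\mathbb R=\forall\mathbb R$.*

**Proof.** Choose a rational $p>0$ and $\delta>0$ with $p+\varepsilon<1-\delta$. In the instance above, $\mathbf x\in\mathcal X$ exactly when the quadratics have no common zero in the ball. Membership in $\mathcal X$ is an existential sentence, so $\forall\mathbb R\subseteq\exists\mathbb R$. Taking complements gives equality. □

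Such systems include 0–1 linear programs and mixed-binary semidefinite programs. By Theorems 2.2 and 3.1, order four is thus the first at which polynomial-size formulations for unrestricted data cease to be constructible, unless $\exists\mathbb R=\forall\mathbb R$.

We close with the limits of the positive results. For $k\ge4$, Assumption 3.7 excludes components with at most $k/2$ support points, such as Bernoulli variables. We do not claim that the rates in Theorem 3.6 are optimal. The constants in Theorem 3.9 have not been optimized, and we make no claim about its numerical performance.
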